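# Sharp global optimality bounds for stationary points in Maximum Likelihood Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Likelihood (ML) factor analysis is a nonconvex problem, and the algorithms in common use are at best guaranteed to reach a stationary point. The difference of convex (DC) algorithm of Khamaru and Mazumder keeps $r$ eigenvalues of a rescaled sample covariance matrix and discards the rest. We ask what the discarded eigenvalues reveal about the global optimum. We show that if they lie within $\eta<1$ of one at a stationary point, then its objective value is within $-r\log(1-\eta^2)$ of the global minimum. The bound does not depend on the dimension. It needs no identifiability, incoherence or eigengap assumption, and it covers Heywood cases. A second bound applies when the sample covariance matrix is rank deficient. Both bounds are attained, and strict local minima come arbitrarily close to them. We deduce a global guarantee for warm starts in the number of factors, and extend both bounds to block diagonal noise.

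## 1 Introduction

Factor Analysis (FA) models the covariance matrix of $p$ variables as $\Sigma=\Psi+LL^\top$, where $\Psi$ is diagonal and $L$ has $r<p$ columns. Given a sample covariance matrix $S\succeq0$ and a floor $\epsilon>0$, the ML estimator solves

$$
\begin{aligned}
\text{minimize}\quad&\mathcal L(\Sigma):=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\\
\text{s.t.}\quad&\Sigma=\Psi+LL^\top,\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succeq\epsilon I .
\end{aligned}\tag{1}
$$

Let $F_r$ denote the optimal value. Put $\Phi=\Psi^{-1}$, and let $\lambda_1^*\ge\dots\ge\lambda_p^*$ be the eigenvalues of $S^*=\Phi^{1/2}S\Phi^{1/2}$. Khamaru and Mazumder [12, Proposition 2 and its proof] show that, for $S$ of any rank, minimizing over $L$ leaves

$$
f_r(\Phi)=-\log\det\Phi+\operatorname{tr}S^*-\sum_{k=1}^r h(\max\{1,\lambda_k^*\}),\qquad h(\lambda):=\lambda-1-\log\lambda. \tag{2}
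$$

They write $f_r$ as a difference of convex functions and minimize it by successive linearization. We call their method Algorithm 1. One step forms a matrix $R$ from $S^*$ by replacing $\lambda_k^*$ with $\min\{1,\lambda_k^*\}$ for $k\le r$, and then sets

$$
\psi_i\leftarrow\max\{\epsilon,\ \psi_iR_{ii}\}. \tag{3}
$$

The limit points are stationary, but this says nothing about how far their objective values are from $F_r$.

Formula (2) suggests where to look for such information. With $\Phi$ held fixed, one more factor would gain exactly $h(\max\{1,\lambda_{r+1}^*\})$. A global solution, however, can use a completely different $\Phi$, with some variances close to zero (Heywood cases), and hence a different spectrum. This leads to our question.

> *Do the eigenvalues discarded at one stationary point limit how much better any other factor model can be? If so, what is the best bound?*

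**Related work:** Eliminating $L$ through an eigenvalue problem goes back to Lawley and Jöreskog; see [10]. Howe [8] characterized the estimator through the determinant of the residual correlation matrix. Multiple stationary points are well documented [3, 6, 14]. Fukasaku et al. [4] find exact solutions of small instances with Gröbner bases. Bertsimas et al. [1] certify optimality for a different FA criterion, using eigenvalue inequalities and branch and bound.

The closest ideas come from low rank optimization. There, convexity turns an extreme eigenvalue of the gradient into an optimality certificate [11]. For Problem (1), this argument gives a bound proportional to $1/\epsilon$ (Remark 3). Stronger conclusions are known under restricted strong convexity or incoherence [5, 13, 16]. Neither holds in general for FA, since the likelihood can be flat along curves that lead to Heywood cases. We know of no earlier bound for arbitrary stationary points of Problem (1) that is free of both $p$ and $\epsilon$.

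**Contributions:** Let $\Sigma$ be the fit at any limit point of Algorithm 1.

1. Suppose the discarded eigenvalues $\lambda_{r+1}^*,\dots,\lambda_p^*$ lie in $[a,b]$, where $0<a<1$ and $b\ge2-a$. We prove that
$$
\mathcal L(\Sigma)-F_r\le r\,\Gamma(a,b),\qquad \Gamma(a,b):=\frac{b-1}{1-a}\log\frac1a-\log b. \tag{4}
$$
In particular, $\Gamma(1-\eta,1+\eta)=-\log(1-\eta^2)$. Since $b$ can be enlarged, (4) applies whenever $S\succ0$.

2. For $S$ of any rank, we bound the gap using only $\lambda^*_{r+1},\dots,\lambda^*_{2r}$, with logarithmic dependence on $1/\epsilon$. This gives an a priori guarantee for the warm start strategy of [12].

3. We show that both bounds are sharp. In particular, $\Gamma(a,b)$ is the smallest possible constant in (4) for every admissible $(a,b)$.

4. Both bounds hold at every Karush–Kuhn–Tucker (KKT) point of Problem (1), whichever algorithm produced it. They also hold, with the same constants, at interior stationary points for block diagonal $\Psi$.

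**Notation:** The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A=A_+-A_-$ is its decomposition into positive and negative parts. The vectors $e_i$ form the standard basis. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal. A competing model is denoted by $\Sigma'=\Psi'+L'L'^\top$. It has $s\le p$ factors, where $s$ may differ from $r$, and we put $\phi_i'=1/\psi_i'$.

## 2 Methodology

### 2.1 Reformulations

For a feasible pair $(\Psi,L)$, define

$$
L^*=\Psi^{-1/2}L,\qquad R=S^*-L^*L^{*\top}.
$$

We call the pair *stationary* if

$$
RL^*=L^*,\qquad R_{ii}\le1\ \text{ for all } i,\qquad R_{ii}=1\ \text{ whenever }\psi_i>\epsilon. \tag{5}
$$

These are the KKT conditions of Problem (1). Indeed, the gradient in $L$ vanishes exactly when $(S-\Sigma)\Psi^{-1}L=0$, and the derivative in $\psi_i$ is then $(1-R_{ii})/\psi_i$ [12, proof of Proposition 3].

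At a stationary pair, $R$ is the identity on the range of $L^*$ and agrees with $S^*$ on its orthogonal complement. Thus $R\succeq0$. Its spectrum consists of ones and of the eigenvalues of $S^*$ that the fit leaves unused.

**Proposition 1.** *Let $\Psi$ be a limit point of Algorithm 1. There is an $L$ such that $(\Psi,L)$ is stationary and has objective value $f_r(\Psi^{-1})$. The eigenvalues of its matrix $R$ are $\min\{1,\lambda_k^*\}$ for $k\le r$ and $\lambda_k^*$ for $k>r$.*

*Proof.* Since $\psi_iR_{ii}\le S_{ii}$, every iterate after the first satisfies

$$
\epsilon\le\psi_i\le\max\{\epsilon,S_{ii}\}. \tag{6}
$$

Each step lowers $f_r$ by at least $\epsilon^2/2$ times the squared change in $\Phi$ [12, Proposition 7]. Hence successive differences tend to zero.

Pass to a subsequence along which the iterates tend to $\Psi$ and the eigenvectors used in (3) converge, say to $u_1,\dots,u_p$. Let $L^*$ have columns $(\max\{1,\lambda_k^*\}-1)^{1/2}u_k$ for $k\le r$. This choice attains (2), gives the stated spectrum, and satisfies $RL^*=L^*$. The limit of (3) is $\psi_i=\max\{\epsilon,\psi_iR_{ii}\}$, which is the rest of (5). ∎

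Rescaling the variables shifts all objective values by the same constant. When comparing a stationary pair with a competitor, we may therefore assume that

$$
\Psi=I,\qquad L=L^*,\qquad S=R+LL^\top .
$$

In these units, feasibility of the competitor and (5) give

$$
\phi_i'\le\kappa\ \text{ for all } i,\qquad \phi_i'\le1\ \text{ whenever } R_{ii}<1. \tag{7}
$$

Here $\kappa:=\max_i\psi_i/\epsilon\ge1$ is computed in the original units. The next proposition is the starting point for both of our bounds.

**Proposition 2.** *Let $(I,L)$ be stationary and put $y_i=R^{1/2}e_i$. For every competitor $\Sigma'$ there is a $Z\in\mathbb R^{p\times s}$ such that $N:=I+LL^\top-ZZ^\top\succ0$ and*

$$
\mathcal L(\Sigma)-\mathcal L(\Sigma')\le\log\det N+\sum_{i=1}^p\Big(R_{ii}-\phi_i'\,y_i^\top Ny_i+\log\phi_i'\Big). \tag{8}
$$

*Proof.* Since $RL=L$, the matrices $\Sigma=I+LL^\top$ and $R$ commute, and $S=\Sigma R$. Hence

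$$
\mathcal L(\Sigma)=\log\det\Sigma+\operatorname{tr}R,\qquad S^{1/2}=\Sigma^{1/2}R^{1/2}.
$$

Let $A=S^{1/2}\Phi'S^{1/2}$, which has the same spectrum as $\Phi'^{1/2}S\Phi'^{1/2}$. Let $M$ have the eigenvectors of $A$, with eigenvalues $1/\max\{1,\lambda_k(A)\}$ for $k\le s$ and one otherwise. By (2) and the identity $\lambda-h(\lambda)=1+\log\lambda$,

$$
\mathcal L(\Sigma')\ge f_s(\Phi')=-\log\det\Phi'+\operatorname{tr}(MA)-\log\det M .
$$

Put $N=\Sigma^{1/2}M\Sigma^{1/2}$. It has the stated form, because $I-M$ is positive semidefinite of rank at most $s$. Moreover,

$$
\operatorname{tr}(MA)=\sum_i\phi_i'y_i^\top Ny_i,\qquad \log\det N=\log\det\Sigma+\log\det M .
$$

Subtracting gives (8). ∎

### 2.2 A sharp bound when $S$ has full rank

The plan is to write the right side of (8) as an integral of differences of sums of squares. We bound these one variable at a time. The following inequality handles a single variable. Its right side does not involve $\sigma$, which will be the relative change in the precision of that variable. This is how Heywood cases are controlled.

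**Proposition 3.** *Let $\alpha,\beta>0$ satisfy $\alpha-\beta\le2\alpha\beta$. Let $-\beta I\preceq H\preceq\alpha I$, let $P$ be a projection, and let $g=Hx$ and $\sigma\in\mathbb R$. Suppose that either $\langle g,x\rangle=0$, or $\langle g,x\rangle>0$ and $-1\le\sigma\le0$. Then*

$$
\|g\|^2-\|(I-P)(g-\sigma x)\|^2\le\|Pg\|^2+\alpha\beta\|Px\|^2. \tag{9}
$$

*Proof.* By homogeneity, assume $\|x\|=1$. Put

$$
\mu=\langle g,x\rangle,\qquad \xi=\|Px\|^2,\qquad w=\sigma^2+2|\sigma|\mu .
$$

As in the Bhatia–Davis inequality [2], the relation $(\alpha I-H)(H+\beta I)\succeq0$ gives

$$
\|g\|^2\le\alpha\beta+(\alpha-\beta)\mu\le\alpha\beta(1+2\mu).
$$

Since $|\sigma|\le1$ whenever $\mu>0$, it follows that $\sigma^2\|g\|^2\le\alpha\beta w$.

Write $(I-P)x=(1-\xi)x+z$. Then $z\perp x$ and $\|z\|^2=\xi(1-\xi)$. Using $\sigma\mu=-|\sigma|\mu$, the left side of (9) minus $\|Pg\|^2$ equals

$$
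\begin{aligned}
2\sigma\langle g,(I-P)x\rangle-\sigma^2(1-\xi)
&=2\sigma\langle g,z\rangle-w(1-\xi)\\
&\le2\sqrt{\alpha\beta\xi\cdot w(1-\xi)}-w(1-\xi)\\
&\le\alpha\beta\xi. \qquad\blacksquare
\end{aligned}
$$

For $A,B\succ0$, define

$$
\begin{aligned}
D(A,B)&=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-p,\\
J(A,B)&=\operatorname{tr}\big(A^{-1}-2B^{-1}+B^{-1}AB^{-1}\big)=\|A^{-1/2}(I-AB^{-1})\|_F^2 .
\end{aligned}
$$

Up to a factor of two, $D$ is the relative entropy of two centered Gaussian distributions. The quantity $J$ is their relative Fisher information.

**Proposition 4.** *Let $0<a<1$ and $b\ge2-a$. Suppose that:*

- *$aI\preceq R\preceq bI$, $RL=L$, and $R_{ii}\le1$ for all $i$;*
- *$R'\succ0$, and $\operatorname{range}(R-R')\subseteq\operatorname{range}(L)+U$ for a subspace $U$ of dimension at most $s$;*
- *$\Psi'\succ0$ is diagonal, and $\phi_i'\le1$ whenever $R_{ii}<1$.*

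*Then*

$$
J(R,I)-J(R',\Psi')\le s(b-1)\Big(\frac1a-\frac1b\Big).
$$

*Proof.* Put $H=R^{-1}-I$, $\alpha=1/a-1$ and $\beta=1-1/b$. Then $-\beta I\preceq H\preceq\alpha I$, and

$$
2\alpha\beta-(\alpha-\beta)=\frac{a+b-2}{ab}\ge0 .
$$

Let $Q$ project onto $\operatorname{range}(L)^\perp$, and let $P$ project onto $QR^{-1/2}U$. Then $Q$ commutes with $R$, $HQ=H$, $PQ=P$ and $\operatorname{rank}P\le s$. Define

$$
x_i=QR^{1/2}e_i,\qquad g_i=Hx_i,\qquad \sigma_i=\phi_i'-1 .
$$

Direct calculation gives

$$
J(R,I)=\sum_i\|g_i\|^2,\qquad \langle g_i,x_i\rangle=1-R_{ii},\qquad \sum_ix_ix_i^\top=QRQ. \tag{10}
$$

We next bound $J(R',\Psi')$ from below, column by column. Take $w\in\operatorname{range}(Q-P)$ and put $v=R^{-1/2}w$. Then $v$ is orthogonal to both $\operatorname{range}(L)$ and $U$, so $R'v=Rv$. For every vector $u$ we have $u^\top R'^{-1}u\ge2v^\top u-v^\top R'v$. Therefore

$$
\begin{aligned}
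\|R'^{-1/2}(e_i-\phi_i'R'e_i)\|^2
&\ge2v^\top(e_i-\phi_i'Re_i)-v^\top Rv\\
&=2w^\top(g_i-\sigma_ix_i)-\|w\|^2 .
\end{aligned}
$$

Choose $w=(I-P)(g_i-\sigma_ix_i)$, which lies in $\operatorname{range}(Q-P)$, and sum over $i$. This gives

$$
J(R',\Psi')\ge\sum_i\|(I-P)(g_i-\sigma_ix_i)\|^2 .
$$

By (10) and the assumption on $\Psi'$, Proposition 3 applies to each $i$. Hence

$$
J(R,I)-J(R',\Psi')\le\sum_i\Big(\|Pg_i\|^2+\alpha\beta\|Px_i\|^2\Big)=\operatorname{tr}\big(Pq(R)\big),
$$

where $q(\lambda)=(1-\lambda)^2/\lambda+\alpha\beta\lambda$. The function $q$ is convex, and

$$
q(a)=(1-a)(\alpha+\beta)\le(b-1)(\alpha+\beta)=q(b).
$$

Thus $\operatorname{tr}(Pq(R))\le s\,q(b)$. Since $\alpha+\beta=1/a-1/b$, this is the claim. ∎

We can now prove our main result.

**Proposition 5.** *Let $(\Psi,L)$ be stationary, with $aI\preceq R\preceq bI$ for some $0<a<1$ and $b\ge2-a$. Then, for every $s\le p$,*

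$$
\mathcal L(\Sigma)-F_s\le s\,\Gamma(a,b).
$$

*Proof.* Rescale so that $\Psi=I$, and fix a feasible competitor. Take $N$ and $Z$ from Proposition 2, and put $R'=R^{1/2}NR^{1/2}$. Then (8) reads

$$
\mathcal L(\Sigma)-\mathcal L(\Sigma')\le D(R,I)-D(R',\Psi').
$$

Also $R-R'=R^{1/2}ZZ^\top R^{1/2}-LL^\top$. By (5) and (7), the hypotheses of Proposition 4 hold with $U=\operatorname{range}(R^{1/2}Z)$.

For a matrix or scalar $A$, write $A_t=(1-t)I+tA$, so that $t\,dA_t/dt=A_t-I$. Differentiation gives a Gaussian case of de Bruijn's identity:

$$
\begin{aligned}
t\frac{d}{dt}D(A_t,B_t)
&=\operatorname{tr}\big[(B_t^{-1}-A_t^{-1})(A_t-I)\big]
+\operatorname{tr}\big[(B_t^{-1}-B_t^{-1}A_tB_t^{-1})(B_t-I)\big]\\
&=J(A_t,B_t).
\end{aligned}
$$

For $0<t\le1$, every hypothesis of Proposition 4 is inherited by $R_t,R_t',\Psi_t',a_t,b_t$, with the same $L$ and $U$. Since $D(I,I)=0$ and $b_t-1=t(b-1)$,

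$$
\begin{aligned}
D(R,I)-D(R',\Psi')
&=\int_0^1\big[J(R_t,I)-J(R_t',\Psi_t')\big]\frac{dt}{t}\\
&\le s(b-1)\int_0^1\Big(\frac1{1-t(1-a)}-\frac1{1+t(b-1)}\Big)dt\\
&=s\,\Gamma(a,b). \qquad\blacksquare
\end{aligned}
$$

**Remark 1.** If every $\psi_i>\epsilon$, the pair remains stationary for all smaller floors. Proposition 5 then bounds the gap to the infimum over all $\Psi'\succ0$, even when that infimum is a Heywood case. In particular, the continuation $\epsilon\downarrow0$ proposed in [12] can improve such a fit by at most $r\Gamma(a,b)$.

**Remark 2.** For $S\succ0$ we have $\mathcal L(\Sigma)-\mathcal L(S)=T$, where $T:=\sum_ih(\lambda_i(R))$. With $n$ samples, the exact likelihood ratio statistic for $r$ factors therefore lies in

$$
\big[\,n(T-r\Gamma(a,b)),\ nT\,\big].
$$

A rejection based on the left endpoint cannot be caused by a poor local solution. Suppose also that the spectrum of $R$ lies within $\eta\le1/2$ of one, and that a fixed fraction of it deviates from one by order $\eta$. Then $T$ has order $p\eta^2$, so the relative error of the computed statistic $nT$ is $O(r/p)$.

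### 2.3 A sharp bound when $S$ has any rank

If $S$ is singular, then so is $R$, and Proposition 5 does not apply. Some dependence on $\epsilon$ is now necessary, because $F_s$ can tend to $-\infty$ as $\epsilon\downarrow0$.

**Proposition 6.** *Let $(\Psi,L)$ be stationary. Put $\kappa=\max_i\psi_i/\epsilon$ and $\rho_k=\max\{1,\lambda_k(R)\}$. Then, for every $s\le p$,*

$$
\mathcal L(\Sigma)-F_s\le\sum_{k=1}^s\Big[h(\rho_k)+(\rho_k-1)\log\kappa\Big]. \tag{11}
$$

*Proof.* Rescale so that $\Psi=I$, fix a feasible competitor, and take $N$ from Proposition 2. Define

$$
\ell(\nu)=\min_{0<\phi\le\kappa}\,(\phi\nu-\log\phi-1),\qquad \nu>0 .
$$

This function is increasing, satisfies $\ell(\nu)\le\nu-1$, and equals $\log\nu$ for $\nu\ge1$.

By (7), $\ell(N)\preceq\phi_i'N-(1+\log\phi_i')I$. Since $\|y_i\|^2=R_{ii}$, this gives

$$
R_{ii}-\phi_i'y_i^\top Ny_i+\log\phi_i'\le-y_i^\top\ell(N)y_i+(1-R_{ii})\log\phi_i' .
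$$

The last term is nonpositive, again by (7). Put $E=R-I$ and sum over $i$. Then (8) becomes

$$
\mathcal L(\Sigma)-\mathcal L(\Sigma')\le\operatorname{tr}\big(\log N-\ell(N)\big)-\operatorname{tr}\big(E_+\ell(N)\big)+\operatorname{tr}\big(E_-\ell(N)\big).
$$

Stationarity gives $EL=0$, and hence $E_-L=0$. So the last term can be dropped:

$$
\operatorname{tr}\big(E_-\ell(N)\big)\le\operatorname{tr}\big(E_-(N-I)\big)=-\operatorname{tr}(Z^\top E_-Z)\le0 .
$$

Since $N\succeq I-ZZ^\top$, the matrix $N$ has $j\le s$ eigenvalues below one, say $\nu_1\le\dots\le\nu_j$. Its other eigenvalues contribute zero to the first term and a nonpositive amount to the second. Von Neumann's trace inequality, applied to $E_+$ and $\ell(N)_-$, now yields

$$
\mathcal L(\Sigma)-\mathcal L(\Sigma')\le\sum_{k=1}^j\big[\log\nu_k-\rho_k\ell(\nu_k)\big].
$$

Finally, for $\rho\ge1$, the inequality $\log\nu-\rho\phi\nu\le-\log(\rho\phi)-1$ gives

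$$
\log\nu-\rho\,\ell(\nu)\le\max_{0<\phi\le\kappa}\big[h(\rho)+(\rho-1)\log\phi\big]=h(\rho)+(\rho-1)\log\kappa .
$$

This quantity is nonnegative, so the sum may be extended to $k\le s$. ∎

**Remark 3.** The usual convexity argument is much weaker. With $\Psi=I$, write $\Sigma'^{-1}=\Phi'-WW^\top$, where $W$ has $s$ columns and $WW^\top\preceq\kappa I$. Convexity of $\mathcal L$ in $\Sigma^{-1}$, together with (5) and (7), bounds the gap by

$$
\operatorname{tr}(W^\top EW)\le\kappa\sum_{k\le s}(\rho_k-1).
$$

In (11), the factor $\kappa$ is replaced by at most $1+\log\kappa$. For standardized data and the floor $\epsilon=10^{-10}$ used in [12], this is about $24$ in place of $10^{10}$.

### 2.4 Global guarantees for Algorithm 1

Propositions 1, 5 and 6 give the following certificates.

**Corollary 1.** *Every limit point of Algorithm 1 satisfies*

$$
f_r(\Phi)-F_r\le\sum_{\substack{r<k\le\min\{2r,p\}\\ \lambda_k^*>1}}\Big[h(\lambda_k^*)+(\lambda_k^*-1)\log\kappa\Big].
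$$

*If $0<a<1$, $b\ge2-a$ and $a\le\lambda_p^*\le\lambda_{r+1}^*\le b$, then also $f_r(\Phi)-F_r\le r\,\Gamma(a,b)$.*

The experiments in [12] increase the number of factors and use each solution to initialize the next. We obtain a guarantee for this procedure when factors are added one at a time.

Start with no factors and $\psi_i=\max\{\epsilon,S_{ii}\}$. For $k=1,\dots,p$, take a limit point of Algorithm 1 with $k$ factors, initialized at the preceding solution. Let $v_k$ be the objective value at stage $k$, and put $d_k=v_k-v_{k+1}$.

**Proposition 7.** *Fix $1\le s\le p$, and put*

$$
c=\log\max\{1,\max_iS_{ii}/\epsilon\},\qquad K=2s(1+c),\qquad k_0=\lceil K\log p\rceil .
$$

*Then:*

**(a)** $v_k-F_s\le s\big[(1+c)d_k+c\sqrt{2d_k}\big]$ *for $k<p$.*

**(b)** $v_k-F_s\le\max\{2K,\ e^{-k/K}(v_0-F_s)\}$ *for $k\le p$.*

**(c)** $v_k-F_s\le2K^2/(k-k_0)$ *for $k_0<k\le p$.*

*Proof.* See Appendix A.1.

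Part (a) gives a global meaning to a plot of the objective against the number of factors. Once the computed curve flattens, no model with few factors can lie far below it.

### 2.5 Computational cost

**When $n>p$:** A dense implementation of Algorithm 1 already computes the spectrum of $S^*$. Both certificates then cost $O(p)$ further operations.

**When $p\gg n$:** The first bound of Corollary 1 uses only the leading $2r$ eigenvalues. These come from the $O(n^2p)$ singular value decomposition performed at each iteration.

The certificates are proved at exact stationary points. We do not analyze the effect of stopping early.

## 3 Worst case examples

We construct problems in which the fitted factors explain almost no correlation, while all the remaining correlation can be explained by $r$ other factors. We use a consequence of Horn's theorem [7]: any $m$ real numbers are the eigenvalues of some real symmetric $m\times m$ matrix with constant diagonal.

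Let $C$ be an $m\times m$ correlation matrix. Choose $\theta$ with $1+\theta^2>\lambda_1(C)$, and for $\delta\ge0$ put

$$
u=(\theta,\delta,\delta)^\top,\qquad B=I_3+uu^\top,\qquad S=\underbrace{B\oplus\dots\oplus B}_{r\text{ copies}}\oplus\,C. \tag{12}
$$

Take $\Psi=I$, and let the $k$th column of $L$ be $u$ placed in the $k$th copy of $B$. Then $R=I_{3r}\oplus C$. For $\epsilon\le1$, this pair is stationary and is a fixed point of Algorithm 1.

**Proposition 8.** *Consider (12) in either of the following cases.*

**(a)** *We have $0<\epsilon\le a<1<b$, and $m=r(b-a)/(1-a)$ is an integer. The matrix $C$ has eigenvalue $b$ with multiplicity $r$ and eigenvalue $a$ with multiplicity $m-r$. Put $G=r\Gamma(a,b)$.*

**(b)** *We have $0<\epsilon\le1$, and $\rho_1\ge\dots\ge\rho_r\ge1$ have integer sum $m$. These are the nonzero eigenvalues of $C$. Let $G$ be the right side of (11), with $s=r$ and $\kappa=1/\epsilon$.*

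*In both cases such a $C$ exists, and*

$$
\mathcal L(\Sigma)-F_r\ge G-2r\delta^2 .
$$

*If $\delta>0$, then $\Phi=I$ is a strict local minimizer of $f_r$.*

*Proof.* In both cases the prescribed eigenvalues are nonnegative and sum to $m$, so $C$ exists by Horn's theorem.

Consider a competitor that fits each copy of $B$ by its diagonal. Each copy raises the objective by

$$
\log\frac{(1+\theta^2)(1+\delta^2)^2}{1+\theta^2+2\delta^2}\le2\delta^2 .
$$

The competitor uses all $r$ factors on the last block, where the current objective value is $m$.

In case (a), it fits $C$ exactly with residual covariance $aI$. The gain is

$$
-\log\det C=(m-r)\log(1/a)-r\log b=G .
$$

In case (b), it uses the matrix with the eigenvectors of $C$ and eigenvalues $\rho_1,\dots,\rho_r,\epsilon,\dots,\epsilon$. The gain is

$$
m-\sum_{k=1}^r(1+\log\rho_k)+(m-r)\log(1/\epsilon)=G .
$$

It remains to check local minimality. For $\Phi$ near $I$, the top $r$ eigenvalues of $S^*$ come one from each copy of $B$. Hence $f_r$ splits into $r$ one-factor objectives for $B$ and the function $\sum_i(\phi_i-\log\phi_i)$ on the last block. The latter is uniquely minimized at $\phi_i=1$. Each one-factor objective is minimized precisely at the exact fits of $B$. For $\delta>0$ the exact fit is unique up to the sign of the loadings, because $u_i^2=B_{ij}B_{ik}/B_{jk}$ whenever $\{i,j,k\}=\{1,2,3\}$. ∎

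Taking $\delta=0$ gives equality in Proposition 6, and also in Proposition 5 when $b\ge2-a$. For any admissible $(a,b)$, we can choose $b'\uparrow b$ with $(b'-a)/(1-a)$ rational, and then choose $r$ to clear the denominator. Letting $\delta\downarrow0$ gives the following.

**Corollary 2.** *Fix $0<a<1$ and $b\ge2-a$. Consider all instances of Problem (1) with $r\ge1$, and all stationary pairs with $aI\preceq R\preceq bI$. Then*

$$
\sup\ \frac{\mathcal L(\Sigma)-F_r}{r}=\Gamma(a,b).
$$

*The supremum is unchanged if we keep only fixed points of Algorithm 1 that are strict local minimizers of $f_r$.*

The parameter $\theta$ can be arbitrarily large. A large gap between $\lambda_r^*$ and $\lambda_{r+1}^*$ therefore cannot, by itself, improve either bound. When $b<2-a$, Proposition 5 applies with $b$ raised to $2-a$; we have not determined the best constant in that range.

## 4 Generalizing to structured $\Psi$

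Section 4 of [12] allows $\Phi$ to be block diagonal. Our bounds extend to a larger class. Let $\mathcal J$ be a linear space of symmetric matrices that contains $I$ and is closed under squaring. Such covariance structures were studied by Seely [15] and Jensen [9]. Examples include block diagonal matrices, diagonal matrices with groups of equal entries, and symmetric circulant matrices.

For $0\prec\Psi\in\mathcal J$, define $L^*$ and $R$ as before. The gradient of $\mathcal L$ in $(\Psi,L)$ vanishes exactly when

$$
RL^*=L^*,\qquad \operatorname{tr}\big((R-I)\Psi^{-1/2}A\Psi^{-1/2}\big)=0\quad\text{for all }A\in\mathcal J. \tag{13}
$$

**Proposition 9.** *Suppose (13) holds, and let $\Sigma'$ be a competitor with $s$ factors and $0\prec\Psi'\in\mathcal J$. Then $\mathcal L(\Sigma)-\mathcal L(\Sigma')$ is at most the right side of (11), with*

$$
\kappa=\max\{1,\lambda_1(\Psi^{1/2}\Psi'^{-1}\Psi^{1/2})\}.
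$$

*If $aI\preceq R\preceq bI$ with $0<a<1$ and $b\ge2-a$, it is also at most $s\Gamma(a,b)$.*

*Proof.* The space $\mathcal J$ is closed under $(A,B)\mapsto AB+BA$. It therefore contains all polynomials in its elements, including their spectral projections and $\Psi^{\pm1/2}$. It is also closed under $(A,B)\mapsto ABA$, because

$$
2ABA=A(AB+BA)+(AB+BA)A-(A^2B+BA^2).
$$

Thus congruence by $\Psi^{-1/2}$ preserves $\mathcal J$, and we may assume $\Psi=I$.

Apply (13) to the spectral projections of $\Psi'$. It shows that $R-I$ has trace zero on each eigenspace of $\Psi'$. By Horn's theorem, each eigenspace has an orthonormal basis in which the compression of $R$ has unit diagonal.

In the union of these bases, $\Psi'$ is diagonal, $\Psi=I$, and every $R_{ii}=1$. The current pair is then stationary for Problem (1) with floor $1/\kappa$, and the competitor is feasible. Propositions 5 and 6 apply. ∎

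For block diagonal $\Psi$, the bounds depend on neither the number of blocks nor their sizes. Banded matrices are not closed under squaring, and we leave the case of banded $\Phi$ open.

## A Appendix

### A.1 Proof of Proposition 7

Let $\rho=\max\{1,\lambda_{k+1}^*\}$ at stage $k$. By (2), adding a factor with $\Phi$ fixed lowers the objective by $h(\rho)$. Algorithm 1 is a descent method, so $d_k\ge h(\rho)$.

Since $h(\rho)\ge(\log\rho)^2/2$ for $\rho\ge1$,

$$
\rho-1=h(\rho)+\log\rho\le d_k+\sqrt{2d_k}.
$$

By (6), $\log\kappa\le c$. Each $\rho_j$ in (11) is at most $\rho$, and (a) follows.

The remaining steps are the usual recursion for greedy methods; compare [13, 16]. Put $\Delta_k=v_k-F_s$, which is nonincreasing in $k$. Part (a) implies

$$
\Delta_k\le K\max\{d_k,\sqrt{2d_k}\}.
$$

If $\Delta_k>2K$, then $d_k>2$, so $d_k\ge\Delta_k/K$ and $\Delta_{k+1}\le(1-1/K)\Delta_k$. This proves (b).

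Next, $F_s\ge p\log\epsilon$ and $v_0\le p(1+c+\log\epsilon)$. Hence $\Delta_0\le p(1+c)$, and (b) gives $\Delta_{k_0}\le2K$.

When $0<\Delta_k\le2K$, we have $d_k\ge\Delta_k^2/(2K^2)$. As long as $\Delta_{k+1}>0$, it follows that

$$
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{d_k}{\Delta_k^2}\ge\frac1{2K^2}.
$$

Summing from $k_0$ proves (c). ∎

## References

1. D. Bertsimas, M. S. Copenhaver and R. Mazumder (2017). Certifiably optimal low rank factor analysis. *Journal of Machine Learning Research* 18.
2. R. Bhatia and C. Davis (2000). A better bound on the variance. *American Mathematical Monthly* 107.
3. M. Drton, B. Sturmfels and S. Sullivant (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probability Theory and Related Fields* 138.
4. R. Fukasaku, K. Hirose, Y. Kabata and K. Teramoto (2024). Algebraic approach to maximum likelihood factor analysis. arXiv:2402.08181.
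5. R. Ge, C. Jin and Y. Zheng (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*.
6. E. Gross, S. Petrović, D. Richards and D. Stasi (2017). The multiple roots phenomenon in maximum likelihood estimation for factor analysis. arXiv:1702.04477.
7. A. Horn (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* 76.
8. W. G. Howe (1955). *Some contributions to factor analysis.* Report ORNL-1919, Oak Ridge National Laboratory.
9. S. T. Jensen (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Annals of Statistics* 16.
10. K. G. Jöreskog (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika* 32.
11. M. Journée, F. Bach, P.-A. Absil and R. Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization* 20.
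12. K. Khamaru and R. Mazumder (2018). Computation of the maximum likelihood estimator in low-rank factor analysis. arXiv:1801.05935.
13. R. Khanna, E. Elenberg, A. Dimakis, J. Ghosh and S. Negahban (2017). On approximation guarantees for greedy low rank optimization. *ICML*.
14. D. B. Rubin and D. T. Thayer (1982). EM algorithms for ML factor analysis. *Psychometrika* 47.
15. J. Seely (1971). Quadratic subspaces and completeness. *Annals of Mathematical Statistics* 42.
16. S. Shalev-Shwartz, A. Gonen and O. Shamir (2011). Large-scale convex minimization with a low-rank constraint. *ICML*.
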